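# The Size of Implicit Representations of Fractional Multicommodity Flows

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how the size of an implicit representation of a concurrent flow in a directed network depends on the number of commodities $k$. We consider all representations that build the flow from single edges by additions and positive scalings, that is, monotone linear circuits. These include the trees output by the scheme of Karakostas, shared subpaths, and hierarchies of shortcuts. For every fixed $\varepsilon\le 1/2$, every network with $m$ edges and polynomially bounded integer demands has a $(1-\varepsilon)$-optimal flow with a representation of size $\tilde O(m\sqrt k)$. This is optimal, up to factors poly-logarithmic in $m$, for all $k\le 2^{\sqrt{\log m}}$. For $k=m^\alpha$ we prove a lower bound of $\tilde\Omega(mk^{1/2-3\alpha})$. Hence no algorithm with this kind of output runs in time $m^{1+o(1)}k^{1/2-\Omega(1)}$. If $\varepsilon\le 1/k$ and $k\le 2^{\sqrt{\log m}}$, the lower bound rises to $\tilde\Omega(mk)$, which matches the explicit representation. Our upper bounds concern the existence of small representations, not the time needed to find them.

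## 1 Introduction

An instance of the *maximum concurrent flow* problem is a directed network with $n$ nodes and $m$ capacitated edges, together with $k$ commodities, each with a source, a sink and a demand. The goal is to route the largest possible common multiple $\lambda$ of the demands.

Building on Garg and Könemann [8] and Fleischer [7], Karakostas [13] gave two approximation schemes for this problem. One lists the flow of each commodity on each edge, in time $\tilde O(\varepsilon^{-2}(m^2+kn))$. The other runs in time $\tilde O(\varepsilon^{-2}m^2)$ and represents the flow *implicitly*, by a collection of trees. The term $kn$ is justified by a network in which all commodities cross one long path. That example says little about implicit representations in general, since the path can be written down once and shared. We ask how much of the dependence on $k$ remains when all such sharing is allowed.

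Faster schemes have since been found by Madry [15] and by Chen, Graur and Sidford [3]. The latter runs in time $m^{1+o(1)}k/\varepsilon$ on polynomially bounded data, so for fixed $\varepsilon$ it nearly meets the worst-case size of the explicit output. For *undirected* networks, Haeupler, Hershkowitz, Li, Roeyskoe and Saranurak [9] went below this size. For any fixed $\delta>0$, they compute an implicit constant-factor approximation in time $(m+k)^{1+\delta}$, using a hierarchy of virtual edges. They point out that even the existence of such solutions of size $o(mk)$ had been unknown. Undirected hierarchies that lose only a factor $1+\varepsilon$ in length are constructed in [10]. For directed networks we know of no earlier bound, upper or lower, that determines the dependence on $k$.

Some restriction on the representation is necessary, because the input itself describes an optimal flow. We allow any sequence of additions and positive scalings of edge vectors, and call it a *circuit*. In this model the dependence on $k$ is $\sqrt k$ at constant accuracy and $k$ at high accuracy, in the ranges shown in Table 1.

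| Accuracy | Lower bound, $k\le 2^{\sqrt{\log m}}$ | Lower bound, $k=m^\alpha\le m$ | Upper bound, all $k$ |
|---|---|---|---|
| fixed $\varepsilon\le 1/2$ | $\tilde\Omega(m\sqrt k)$ | $\tilde\Omega(mk^{1/2-3\alpha})$ | $\tilde O(m\sqrt{k\log M})$ |
| $\varepsilon\le 1/k$ | $\tilde\Omega(mk)$ | $\tilde\Omega(mk^{1-6\alpha})$ | $\min\{mk,\ \tilde O(n\sqrt{m+k})\}$ |

Table 1: Worst-case size of the smallest circuit for a $(1-\varepsilon)$-optimal flow. Here $M\ge2$ bounds the ratio of any two demands. The upper bound $mk$ is the explicit representation. The other entries follow from Theorems 1–3.

The lower bounds for $k\le 2^{\sqrt{\log m}}$ hold in networks with $m=O(n)$. In this range, therefore, the $\Omega(nk)$ bound of [13] extends to all circuits at high accuracy, up to logarithms, but fails for them at constant accuracy.

Our hard network is a layered lattice whose steps alternate between coordinates, as in the shortcut lower bounds of Hesse [11] and Lu et al. [14]. Related lattices are used for distance and reachability preservers [6], [1]. We merge many lattice paths into one commodity, much as edges are grouped into induced matchings by Ruzsa and Szemerédi [17]. Incompressibility arguments, such as those in [2], cannot give bounds above the input size. We instead prove a robust form of the rectangle bound of Nechiporuk, Mehlhorn and Pippenger (see [12]), using the decrement step of Misra and Gries [16].

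For the upper bound we repeatedly bypass half of the nodes, sampling as in [18], and keep the number of virtual edges small. In the exact case this adapts a pair count of Coppersmith and Elkin [6]. The bound $m\sqrt k$ needs a further idea. Every commodity borrows a small share of the entire flow, and uses the borrowed paths to move flow between its own paths, so that these can be merged. The borrowed paths are at first too light for this purpose. We make them heavy by rounding along cycles, as in Cohen [5], and we keep the cycles short, as in Chu et al. [4].

## 2 Notation

The network $G=(V,E)$ has no parallel edges or isolated nodes, so $n\le 2m$ and $m\le n^2$. Edge $e$ has capacity $u(e)$. Commodity $q$ has source $s_q$, sink $t_q$ and demand $d(q)$, and the source-sink pairs are distinct. A flow is a $k\times m$ matrix $X$ whose row $q$ is an $s_q$-$t_q$ flow, possibly with cycles. It is *$(1-\varepsilon)$-optimal* if it obeys the capacities and routes at least $(1-\varepsilon)\lambda d(q)$ for each $q$, where $\lambda>0$ is the optimum.

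Logarithms are binary, and $L=\lceil\log m\rceil$. The symbols $\tilde O$ and $\tilde\Omega$ hide powers of $L$. We assume that $m$ exceeds a suitable absolute constant.

A *circuit* is an acyclic graph of gates joined by wires with positive weights. For each $e\in E$ there is an input gate, with no entering wires, whose value is the unit vector of $e$. The value of any other gate is the weighted sum of the values entering it. For each $q$ there is an output gate, with no leaving wires. The circuit *represents* $X$ if the value of output $q$ is row $q$ of $X$. Its *size* is the number of wires. Intermediate values need not be paths or flows.

For example, the trees of [13] give a circuit of proportional size. The gate of a tree node adds one edge to the gate of its parent, and an output sums the gates of its sink, weighted by the flow values.

## 3 Maximum concurrent flow: the lower bound

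### 3.1 Circuits and rectangles

For $s\ge2$, an *$s$-rectangle* is a 0-1 matrix whose ones form an $s\times s$ submatrix.

**Lemma 1** *If a circuit of size $W$ represents $X$, then $X=F+S$, where $F$ is a nonnegative combination of $s$-rectangles and $S\ge0$ has at most $2s^2W$ nonzero entries.*

**Proof:** Call a vector *flat* if it is a nonnegative combination of 0-1 vectors with exactly $s$ ones. Every nonnegative vector is the sum of a flat vector and a nonnegative remainder with fewer than $s$ nonzero entries. Indeed, while there are $s$ positive entries, we can decrease $s$ of them equally until one vanishes.

Evaluate the circuit in topological order, with one change. Each non-input gate $v$ withholds the flat part $a_v$ of the sum it receives, and passes on only the remainder. If $v$ has $i_v$ entering wires, then $a_v$ has at most $si_v$ nonzero entries.

Let $b_v(q)$ be the sum, over all paths from $v$ to output $q$, of the product of the weights on the path. By linearity,
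$$X=\sum_v b_va_v^{T}+X_0,$$
where the rows of $X_0$ are the remainders at the outputs. Let $b'_v$ be the flat part of $b_v$, and put $F=\sum_v b'_va_v^T$. Then $X-F$ is nonnegative and has at most $\sum_v s^2i_v+sW\le 2s^2W$ nonzero entries. □

### 3.2 The network

Let $2\le k\le m$ and $0<\varepsilon\le1/2$. Put
$$\kappa=\min\{k,\sqrt{k/\varepsilon}\},\qquad \alpha=\frac{\log k}{\log m},\qquad D=\lceil\kappa^{2\alpha}\rceil\ge2 .$$
We aim for the bound $\Omega(m\kappa^{1-6\alpha}/L^4)$. If $\alpha\ge1/6$ or $\kappa<5D^2$, then $\kappa^{1-6\alpha}=O(1)$, and a single path with $m$ edges suffices.

Otherwise let $p\ge1$ be the largest integer with $5pD^{p+1}\le\kappa$, and put
$$R=D^p,\qquad \rho=R/D,\qquad T=\lfloor 1/(2\varepsilon)\rfloor\ge 1/(4\varepsilon).$$
Since $D^{p+1}\le\kappa$, we have $p\le L$ and $p+2\le1/\alpha$. By the maximality of $p$, we have $R=\Omega(\kappa/(pD^2))$.

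**The lattice.** There are layers $0,\dots,p\rho$. The nodes of each layer are the integer points
$$(y,z)\in[0,(p+1)R)^p\times[0,2pRD).$$
Let $i(j)=1+(j\bmod p)$. For each $a\in\{0,\dots,D-1\}$, a node of layer $j$ has an edge to the node of layer $j+1$ obtained by adding $a$ to $y_{i(j)}$ and $a^2$ to $z$, if that node exists.

A *start* is a node of layer 0 in $[0,pR)^p\times[0,pRD)$. There are $w=D(pR)^{p+1}$ starts, and a layer has at most $6w$ nodes. A *direction* is a vector $v\in\{0,\dots,D-1\}^p$. A start and a direction define a *line*, the path that takes $a=v_{i(j)}$ in layer $j$. Every line stays within the coordinate ranges and reaches the last layer.

The lattice has at most $6pRw$ edges and exactly $Rw$ lines. With two extra edges per line, it has at most
$$m_0=8pRw=8D(pR)^{p+2}\le\kappa^{p+2}\le m$$
edges. We take $\lfloor m/m_0\rfloor$ disjoint copies and delete isolated nodes. The copies contain at least $m/(16p)$ lines.

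**The commodities.** The *label* of the line with start $(y,z)$ and direction $v$ is $z-2\langle v,y\rangle$. Labels lie in a range of $3p^2DR$ consecutive integers, which we cut into intervals of at most $T$ integers. A *class* consists of all lines, in all copies, with a given direction and with labels in a given interval. The number of classes is at most
$$R+3p^2DR^2/T\le \kappa/10+\varepsilon\kappa^2/2\le k .$$

We will select a set of $P$ lines. Each class with a selected line becomes a commodity $q$, with new nodes $s_q$ and $t_q$. For each selected line of the class, we add edges of capacity 1 from $s_q$ to its start and from its end to $t_q$. The demand $d(q)$ is the number of these lines. Lattice edges have capacity $m$. Thus $\lambda=1$.

An edge is *monitored* if it leaves one of the layers $0,p,\dots,(\rho-1)p$. Every source-sink path has exactly $\rho$ monitored edges. Two distinct monitored edges lie on at most one common line, because the difference of their tails determines its direction.

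Call a pair $(q,e)$ *special* if $e$ is a monitored edge on a selected line of $q$. Lines of one class are disjoint, so there are $\rho P$ special pairs.

**Lemma 2** *Let $s=96L$. The lines can be selected so that $P=\Omega(m/p)$, and any $s$ commodities and $s$ monitored edges form at most $s^2/4$ special pairs.*

**Proof:** Select each line independently with probability $1/200$. With probability at least $1/400$, at least a $1/400$ fraction of the lines is selected.

Fix $s$ classes and $s$ monitored edges. For a line $\ell$ in one of these classes, let $n_\ell$ be the number of these edges on $\ell$. Then $\sum n_\ell\le s^2$ and $\sum n_\ell(n_\ell-1)\le s^2$, so $\sum n_\ell^2\le2s^2$.

At most $s^2$ lines have $n_\ell>0$. The probability that more than $s^2/32$ of them are selected is at most
$$(32e/200)^{s^2/32}\le 2^{-s^2/32}\le m^{-3s}.$$
If this does not happen, Cauchy–Schwarz bounds the number of special pairs by $\sqrt{(s^2/32)(2s^2)}=s^2/4$. A union bound over at most $m^{2s}$ choices completes the proof. □

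### 3.3 The size of the circuit

Fix such a selection, and decompose a $(1-\varepsilon)$-optimal flow $X$ into paths. A path is *straight* if it follows a selected line of its own commodity.

**Lemma 3** *Straight paths carry at least $P/2$ units in total, and the other paths carry at most $P/2$.*

**Proof:** Consider a commodity $q$ with direction $v$. Give the node $(y,z)$ of layer $j$ the potential
$$\phi=z-2\langle v,y\rangle+\sum_{j'<j}v_{i(j')}^2 .$$
An edge with step $a$ raises $\phi$ by $(a-v_{i(j)})^2$. So $\phi$ is constant on a straight path, and rises by at least 1 on every other path of $q$.

Shift $\phi$ so that its values on the selected lines of $q$ lie in $[0,T-1]$, and let $\Sigma$ be the sum of these $d(q)$ values. Each line end passes at most one unit to $t_q$, so the flow-weighted sum of the final potentials is at most $\Sigma$. At most $\varepsilon d(q)$ units of capacity are unused at $s_q$, so the flow-weighted sum of the initial potentials is at least $\Sigma-\varepsilon(T-1)d(q)$.

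Hence at most $\varepsilon(T-1)d(q)\le d(q)/2$ units use paths that are not straight. At least $(1-\varepsilon T)d(q)\ge d(q)/2$ units use straight paths. □

Suppose that a circuit of size $W$ represents $X$. Delete the wires leaving unmonitored inputs, which sets the unmonitored columns of $X$ to zero, and apply Lemma 1.

By Lemma 3, the non-special entries of $X$ sum to at most $\rho P/2$, and so do those of $F$. By Lemma 2, the special entries of $F$ then sum to at most $\rho P/6$. A straight path carries at most one unit, so Lemma 3 also gives
$$\frac{\rho P}{2}\le\sum_{(q,e)\text{ special}}\min\{X_{qe},1\}\le\frac{\rho P}{6}+2s^2W .$$
Therefore $W=\Omega(mR/(pDL^2))=\Omega(m\kappa/(D^3L^4))$. Since $D\le2\kappa^{2\alpha}$, we obtain the following.

**Theorem 1** *Let $2\le k\le m$, $0<\varepsilon\le1/2$ and $\alpha=\log k/\log m$. There is an acyclic network with at most $m$ edges, at most $k$ commodities, and integer capacities and demands at most $m$, in which every circuit representing a $(1-\varepsilon)$-optimal flow has size*
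$$\Omega\!\left(\frac{m}{\log^4m}\,\min\left\{k,\sqrt{k/\varepsilon}\right\}^{1-6\alpha}\right).$$

For $k\le2^{\sqrt{\log m}}$ we have $\kappa^{6\alpha}\le64$, so the exponent may be replaced by 1. In this range $D\le4$, and the network has $\Omega(m)$ nodes.

## 4 Maximum concurrent flow: the upper bound

### 4.1 Extreme flows

We work in a directed multigraph $H$ whose edges, called *arcs*, stand for walks in $G$. A flow in $H$ must meet the demands exactly, and $x_e$ denotes its total amount on arc $e$. Capacities are expressed by a nonnegative matrix $A$ with $m$ rows. The *congestion* of the flow is $\|Ax\|_\infty$.

As a substitute for the number of arcs in use, we take the increasing, strictly concave function
$$\Phi(x)=\sum_e x_e^{\gamma},\qquad\gamma=1/L .$$
A flow is *extreme* for $\sigma$ if it minimizes $\Phi$ among the flows of congestion at most $\sigma$.

Consider a sequence of paths. An arc of one of them, $P$, is *new* if it is on no earlier path. A new arc with head $v$ is *redundant* if some node $u$ precedes $v$ both on $P$ and on an earlier path.

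**Lemma 4** *An extreme flow decomposes into at most $m+k$ simple paths. Every sequence of these paths, with repetitions allowed, has at most $m$ redundant arcs.*

**Proof:** By strict concavity, there is no $z\ne0$ with $Az=0$ such that $x+z$ and $x-z$ are both arc totals of flows.

Since $\Phi$ is increasing, no commodity uses a cycle. Take a decomposition with the fewest paths. If there are more than $m+k$, some nonzero change of their weights preserves the demands and $Ax$. By the observation above, it preserves $x$. We can apply this change until a weight vanishes, a contradiction.

For a redundant arc $e$, subtract the incidence vector of the earlier $u$-$v$ subpath from that of $P[u,v]$. Order the arcs by their first appearance in the sequence. The difference has entry 1 at $e$ and entry 0 at all later arcs, so these differences are linearly independent.

A small multiple of each difference can be added to or subtracted from $x$, by diverting flow from one subpath to the other. By convexity, the same holds for their linear combinations. If there were more than $m$ differences, a nonzero combination would lie in the kernel of $A$, contradicting the first observation. □

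### 4.2 From few arcs to small circuits

Scale the demands so that $\lambda=1$. Let $H_0$ be $G$ with a private source and a private sink for each commodity, attached by arcs that stand for empty walks. The column of $A$ for an arc is the incidence vector of its walk, counted with multiplicity and divided entrywise by the capacities.

Given a flow in $H_j$, replace it by an extreme flow of no greater congestion, and take the at most $m+k$ paths of Lemma 4. Keep all private nodes, and keep each other node with probability $1/2$. By Markov's inequality and a union bound, some outcome keeps at most $3/4$ of the non-private nodes and leaves gaps of only $O(L)$ arcs on every path.

Each subpath between consecutive kept nodes becomes an arc of $H_{j+1}$. There are at most $(m+k)(n+1)$ such arcs, and the flow carries over with the same congestion. We now *sparsify*: we replace the flow in $H_{j+1}$ by one that uses few arcs, and delete the unused arcs. Each remaining arc receives a gate that sums the gates of $O(L)$ arcs of $H_j$.

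After $O(L)$ rounds, every arc joins a private source to its private sink, and the outputs are weighted sums of the gates of these arcs. This proves the following.

**Lemma 5** *If each sparsification leaves at most $W$ arcs and multiplies the congestion bound by at most $1+\varepsilon'$, then some circuit of size $O(WL^2)$ represents a flow of congestion at most $(1+\varepsilon')^{O(L)}$.*

The simplest way to sparsify is to take an extreme flow. List its at most $m+k$ paths. Let $c_i$ count the new, non-redundant arcs of path $i$ whose heads are not private. Any two of these heads form an ordered pair of nodes of $G$, and by the definition of redundancy no ordered pair arises from two paths.

Thus $\sum_i\binom{c_i}{2}\le n^2$, and Cauchy–Schwarz gives $\sum_i c_i\le m+k+n\sqrt{2(m+k)}$. At most $2m+k$ other arcs are used. Since $m,k\le n^2$, Lemma 5 with $\varepsilon'=0$ gives the following.

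**Theorem 2** *Every network has an exactly optimal concurrent flow represented by a circuit of size $O(n\sqrt{m+k}\,\log^2m)$.*

### 4.3 Blocks and their contacts

We now develop a stronger sparsification for $k\le m$. In this case $H$ has at most $4m$ nodes and $8m^2$ arcs. Throughout Sections 4.3–4.5 we assume that:

- all demands lie in $[1,2]$;
- $\xi$ is a parameter with $m^{-2}\le\xi\le L^{-5}$;
- $x$ is extreme for $\sigma$, and $\Phi(x)\ge\Phi_0:=\xi^{-1}m\sqrt k\,L^{19}$.

Our goal is to reduce $\Phi$ by a factor $1-\Omega(L^{-3})$, while raising the congestion bound by a factor $1+O(\xi)$.

Call an arc *tiny* if $x_e<m^{-6}$. Deleting all paths through tiny arcs loses at most $8m^{-4}\le\xi$ flow. If tiny arcs contribute at least half of $\Phi(x)$, this deletion and a rescaling achieve the goal. So assume that they do not.

Every other arc has $m^{-6}\le x_e\le 2m$, and contributes between $1/64$ and 4 to $\Phi(x)$. Group these arcs by flow value, and then by the number of arcs of the same group that share their head. We obtain numbers $\mu,\Delta$ and a set $E^*$ of
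$$N=\Omega(\Phi(x)/L^2)$$
arcs, such that $\mu\le x_e<2\mu$ on $E^*$, and each head of an arc of $E^*$ is entered by between $\Delta$ and $2\Delta$ arcs of $E^*$.

Fix the constants $c=1/576$ and $C=208/c$, and put
$$K=4m,\quad r=\lceil\sqrt k\rceil,\quad Z=L^7,\quad \eta=\xi/k,\quad T=2NK/r,\quad \tau=4r\Delta K .$$
Let $b$ be the least number of the form $2^i\eta$ that is at least $CK$. Since $N\le 8m\Delta$, we have
$$N\ge\xi^{-1}mrL^{16},\qquad \Delta\ge\frac{rL^{16}}{8\xi}\ge192r,\qquad \frac{\eta\tau}{b}\ge L^{15}. \tag{1}$$

We only use arcs in the support of $x$. The *loads* of a vector are its products with $m+1$ rows: those of $A/\sigma$, and the row $(x_e^{\gamma-1}/\Phi(x))_e$. All loads of $x$ are at most 1, and the last equals 1.

Call the amount $\mu/K$ a *unit*. Each path of Lemma 4 that meets $E^*$ is split into *unit paths*, carrying one unit each, and a remainder of less than one unit, which we leave alone. There are at most $4Km$ unit paths. Every arc of $E^*$ lies on between $K/2$ and $2K$ of them. An *incidence* is a pair consisting of a unit path and one of its arcs in $E^*$.

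Cut each unit path into consecutive *pieces* with exactly $rZ$ arcs of $E^*$, ignoring the incomplete part at its end. Also ignore every piece on which $b$ units would create a load above $\xi L^{-7}$. One unit on every piece gives a vector at most $x$, so at most $(m+1)bL^7/\xi$ pieces are ignored for this reason. By (1), the number of ignored incidences is at most
$$rZ\left(4Km+(m+1)bL^7/\xi\right)=o(NK). \tag{2}$$
Finally, cut each remaining piece into $Z$ *blocks*, each with $r$ arcs of $E^*$. There are at most $T$ blocks and $T/Z$ pieces.

**Lemma 6** *There is an undirected graph on the blocks with the following properties. Adjacent blocks share a node of $H$ and lie on different unit paths. A block has at most one neighbor on any unit path. Every degree is at most $\tau$, and the degrees sum to at least $cT\tau$.*

**Proof:** Distribute the unit paths at random among $4K$ sequences. For each incidence, with probability at least $1/2$ no other path of the same sequence contains its arc. So in some outcome at least $NK/4$ incidences are new in their sequences. By Lemma 4, at most $4Km$ are redundant.

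Call an incidence a *mark* if it is new, not redundant and not ignored. We say that its path and its block *mark* the head of its arc. By (2), the number $J$ of marks is at least $NK/6$.

A node is marked by at most $4\Delta K$ paths. Two given nodes are both marked by at most two paths of each sequence, one for each order of the nodes. So they are both marked by at most $8K$ paths in all.

Join blocks $\beta,\beta'$ on different unit paths $P,P'$ if three conditions hold:

- they mark a common node;
- $P'$ marks no other node marked by $\beta$;
- $P$ marks no other node marked by $\beta'$.

A block then has at most one neighbor per unit path, and at most $4r\Delta K=\tau$ neighbors.

There are at most $N/\Delta$ marked nodes. By Cauchy–Schwarz, at least $J^2\Delta/N\ge J\Delta K/6$ ordered pairs of marks share a node. Of these, at most $J+16K(r-1)J\le16KrJ$ consist of equal marks or violate one of the last two conditions. The others give distinct ordered pairs of adjacent blocks. By (1), their number is at least
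$$J\Delta K/12\ge N\Delta K^2/72=cT\tau .\qquad\square$$

### 4.4 Making the borrowed flow heavy

Each commodity $q$ receives a *pool* $g_q$, which initially consists of $\eta$ units on every unit path, whichever commodity owns that path. Thus $\sum_qg_q\le\xi x$ initially. The total supply of a pool is at most $2k\eta=2\xi$, on the scale of the demands. We change pools only by adding circulations, so their supplies stay fixed.

A pool is processed in $I=\log(b/\eta)=O(L)$ levels. At the start of a level there is a weight $w$ and a set of *live* blocks. The pool is the sum of $w$ units along every live block and a nonnegative remainder, which later levels do not touch. The live blocks of a piece are consecutive and, if there are any, form a *run*. Initially $w=\eta$ and all blocks are live.

Put $\delta=L^{-2}$ and $\Lambda=2\eta\tau/w\ge L^{15}$. A level has three steps.

**Step 1:** Make each run a *carrier* independently with probability $\delta$. The blocks of the carriers are *hubs*. All hubs and all non-carrier runs are initially *unused*. At any time, a block of a non-carrier run is *good* if at least $\delta^2\Lambda/4$ of its neighbors are unused hubs.

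**Step 2:** A *cycle* of length $j\ge1$ consists of distinct unused hubs $\beta_1,\dots,\beta_j$ and distinct unused non-carrier runs $Q_1,\dots,Q_j$. Each $Q_i$ must have at least two good blocks. Its first and last good blocks must be adjacent to $\beta_i$ and $\beta_{i+1}$, in either order, where $\beta_{j+1}=\beta_1$. The blocks strictly between these two are called *inner*. While a cycle of length at most $8L$ exists, record one, and declare its hubs and runs used.

**Step 3:** Adjacent blocks share a node. So each recorded cycle gives a closed walk along its runs and within its hubs, if we disregard arc directions. The signed incidence vector $z$ of this walk is a circulation. Add $wz$ or $-wz$ units to the pool, using an independent fair coin for each cycle. The new live blocks are the inner blocks that now carry $2w$ units. Double $w$.

No part of a live block is traversed twice in Step 3, so the pool stays nonnegative. The inner blocks of a run survive together, with probability $1/2$. We break ties by a rule that does not depend on $q$, so the $k$ processes are independent and identically distributed.

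After the last level, call a block *hit* if it has a live neighbor in the pool of the commodity that owns its unit path.

**Lemma 7** *With positive probability, after the last level:*

1. *every load of $g=\sum_qg_q$ is at most $2\xi$;*
2. *all pools together have at most $T/(bZ)$ runs;*
3. *at least $cT/6$ blocks are hit.*

**Proof:** Call an event *negligible* if it has probability $e^{-\Omega(L^2)}$. All counts and weights below are polynomially bounded, and $\eta\ge m^{-3}$. So polynomially many negligible events do not affect our estimates of expectations.

*Loads.* Fix a row and a level, and suppose that the load is at most $2\xi$. Condition on Steps 1 and 2 in all pools. The change in the load is a sum of independent terms $\pm a_j$. Here $|a_j|\le16L\cdot\xi L^{-7}$ by the choice of pieces, and $\sum|a_j|\le2\xi$. By Hoeffding's inequality, an increase above $\delta\xi$ is negligible. The initial load is at most $\xi$ and $I\delta=o(1)$, which gives (1) of the lemma.

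*Runs.* Let $\nu$ be the number of runs in one pool. Its expectation at least halves at each level, so always
$$\mathbb E[wZ\nu]\le\eta T. \tag{3}$$
The expected final number of runs in all pools is at most $\xi T/(bZ)$. So the second assertion fails with probability at most $\xi$.

*Degrees.* Fix one pool. For any block $\beta$, live or not, let $h(\beta)$ be $w$ times its number of live neighbors. Except for negligible events, after $i$ levels
$$h(\beta)\le\eta\deg\beta+i\delta\eta\tau\le2\eta\tau . \tag{4}$$
Indeed, given Steps 1 and 2, the new value is a sum of independent terms, one per cycle, and its mean is at most the old value. Each term lies in $[0,8Lb]$, because $\beta$ has at most one neighbor per run. By the Chernoff bound and (1), an increase above $\delta\eta\tau$ has probability $\exp(-\Omega(\delta^2\eta\tau/(Lb)))$, which is negligible. In particular, every block has at most $\Lambda$ live neighbors.

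*Adjacent pairs.* Consider one level, which starts with $\nu$ runs. Call a live block *rich* if it has at least $\delta\Lambda$ live neighbors. We claim that the expected number of rich blocks that do not become inner is $O(\delta Z\nu)$. Blocks can lose goodness during Step 2 but cannot gain it, so each such block is of one of four kinds.

- It lies on a carrier. The expected number of these is at most $\delta Z\nu$.

- It is on a non-carrier run, but is not good at the end of Step 2. Its live neighbors lie on distinct runs, so except for a negligible event it had at least $\delta^2\Lambda/2$ adjacent hubs. At least $\delta^2\Lambda/4$ of them have been used. At most $\nu$ hubs are used, each with at most $\Lambda$ live neighbors. So there are at most $4\nu/\delta^2\le\delta Z\nu$ such blocks.

- It was the first or last good block of a run when that run was used, or it ends as the only good block of an unused run. There are at most $2\nu$ of these.

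- It lies on an unused run that ends with at least two good blocks. By random sampling, some set of $O(LZ\nu/(\delta^2\Lambda))=O(\delta\nu)$ unused hubs contains a neighbor of every good block. Form a multigraph on this set, with one edge for each such run, joining neighbors of its first and last good blocks. If it had at least twice as many edges as vertices, it would contain a loop or a subgraph of minimum degree three. It would then have a cycle of length at most $2\log T+2\le8L$, and Step 2 would not have ended. So there are $O(\delta\nu)$ such runs.

This proves the claim.

Let $Y$ be $w^2$ times the number of ordered pairs of adjacent live blocks. At most $2\delta\Lambda Z\nu$ pairs involve a block that is not rich. By the claim, $O(\delta\Lambda Z\nu)$ pairs in expectation involve a rich block that is not inner. At most $8LZ\nu$ pairs consist of inner blocks of the same cycle. Every other pair survives with probability $1/4$, while $w^2$ is multiplied by 4.

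By (3), one level therefore decreases $\mathbb E[Y]$ by at most $O(\delta\eta^2\tau T)$. Initially $Y\ge c\eta^2\tau T$ by Lemma 6. So at the end
$$\mathbb E[Y]\ge(c-o(1))\eta^2\tau T .$$

*Hits.* At the end, symmetry of adjacency and (4) give
$$\sum_\beta h(\beta)=\sum_{\beta\text{ live}}b\deg\beta\ \ge\ Y/\eta-I\delta\tau\, bZ\nu .$$
By (3), the right side has expectation at least $(c-o(1))\eta\tau T$. Since $h\le2\eta\tau$, the expected number of blocks with a live neighbor is at least $cT/3$.

All pools have the same distribution, so this is also the expected number of hit blocks. There are at most $T$ blocks, so the third assertion holds with probability at least $c/6$. The first two fail with probability $o(1)$. □

### 4.5 Merging the paths of a commodity

**Lemma 8** *Under the three assumptions of Section 4.3, there is a flow of congestion at most $(1+O(\xi))\sigma$ whose value of $\Phi$ is at most $(1-\Omega(L^{-3}))\Phi(x)$.*

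**Proof:** We have dealt with the case in which tiny arcs contribute half of $\Phi(x)$. Otherwise, fix pools as in Lemma 7, and add $g_q$ to the flow of each commodity $q$.

Consider a piece of commodity $q$ with at least two hit blocks. In each of its first and last hit blocks, choose a node shared with a run of $g_q$, and assign the node to that run. The part of the piece between these two nodes is its *middle*. The middles contain at least $cT/6-2T/Z\ge cT/8$ whole blocks, and hence at least $cNK/4$ incidences.

On every run, list the first nodes of middles assigned to it, in their order along the run. Cut the list into *batches* of $CK/2$ entries, with at most one smaller batch. Do the same, separately, for last nodes. The total number of batches is at most
$$\frac{4T}{CKZ}+\frac{2T}{bZ}\le\frac{12N}{CrZ}.$$

We replace the one unit on each middle $Q$ by $y_Q\ge0$ units, subject to preserving the total of every batch. Conservation is restored along the runs, as follows. If a batch of first nodes belongs to $Q_1,\dots,Q_j$, add $\sum_{i'\le i}(1-y_{Q_{i'}})$ units to the run between its $i$th and $(i+1)$st nodes. For last nodes, use the opposite sign.

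Each correction is at most $CK/2\le b/2$ in absolute value, and an arc of a run receives at most one correction of each type. So the amounts on the runs stay in $[0,2b]$.

We also require that all $m+1$ loads remain those of $x+g$. All these requirements are linear equations in $y$, and $y\equiv1$ satisfies them. A basic nonnegative solution has at most $12N/(CrZ)+m+1$ positive variables. By (1), the corresponding middles cover a set $E'\subseteq E^*$ of at most
$$12N/C+(m+1)rZ\le13N/C$$
arcs.

Let $x'$ be the resulting vector of arc totals, and write $x'_e=(1+\theta_e)x_e$. Let $n_e$ be the number of middles through $e$. On $E^*\setminus E'$ all these middles have been emptied, so
$$\theta_e\le-\frac{n_e}{2K}+\frac{2g_e}{x_e}.$$
We have
$$\sum_{e\in E^*\setminus E'}n_e\ge cNK/4-26NK/C=cNK/8 .$$
The last load of $g$ is at most $2\xi$, so $\sum_{e\in E^*}g_e/x_e\le128\xi\Phi(x)=o(N)$. It follows that $\sum_{e\in E^*}\max\{-\theta_e,0\}=\Omega(N)$. By Cauchy–Schwarz, the sum of the squares of these terms is also $\Omega(N)$.

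For $\theta\ge-1$,
$$(1+\theta)^\gamma\le1+\gamma\theta-\tfrac12\gamma(1-\gamma)\max\{-\theta,0\}^2 .$$
The last load of $x'$ gives $\sum_e x_e^\gamma\theta_e\le2\xi\Phi(x)$. Therefore
$$\Phi(x')\le(1+2\gamma\xi)\Phi(x)-\Omega(\gamma N)\le(1-\Omega(L^{-3}))\Phi(x).$$
The other loads give $\|Ax'\|_\infty\le(1+2\xi)\sigma$.

It remains to remove the borrowed supplies. The vector of commodity $q$ is nonnegative. Its supplies and demands are those of $q$ together with those of its pool, and the latter total at most $2\xi$ on each side. So any decomposition into paths and cycles sends at least $d(q)-4\xi$ from $s_q$ to $t_q$. Keep only this part, and rescale it to meet the demand. This multiplies the congestion and $\Phi$ by at most $1+O(\xi)$, and $\xi\le L^{-5}$. □

### 4.6 The size of the circuit

Let $1/m\le\varepsilon'\le1$, and put $\xi=\varepsilon'L^{-5}$. We sparsify by alternately taking an extreme flow and applying Lemma 8. The first extreme flow has $\Phi=O(m^2)$, so after $O(L^4)$ repetitions $\Phi<\Phi_0$. We then delete the paths through tiny arcs and rescale. At most $64\Phi_0=\tilde O(m\sqrt k/\varepsilon')$ arcs remain. The congestion bound has grown by a factor $1+O(\xi L^4)\le1+\varepsilon'$.

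Suppose that $k\le m$, that $\varepsilon\ge1/\sqrt m$, and that all demands are within a factor two of each other. Scale capacities and demands together so that the demands lie in $[1,2]$. Apply Lemma 5 with a sufficiently small $\varepsilon'=\Theta(\varepsilon/L)$, and scale the outputs down to obey the capacities. We obtain a $(1-\varepsilon)$-optimal flow with a circuit of size $\tilde O(\varepsilon^{-1}m\sqrt k)$.

For general demands, divide the commodities into at most $1+\log M$ groups, with demands within a factor two in each group. Give each group, as its capacities, the amounts that it uses in a fixed optimal flow, omitting the edges it does not use. Treat the groups separately. If they have $k_1,k_2,\dots$ commodities, then $\sum_j\sqrt{k_j}\le\sqrt{k(1+\log M)}$.

If $\varepsilon<1/\sqrt m$ and $k\le m$, the explicit representation has size at most $mk\le\varepsilon^{-1}m\sqrt k$. If $k>m$, Theorem 2 gives size $\tilde O(m\sqrt k)$. This covers all cases.

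**Theorem 3** *Let $0<\varepsilon<1$, and suppose that any two demands have ratio at most $M$, where $M\ge2$. Then there is a $(1-\varepsilon)$-optimal concurrent flow represented by a circuit of size $\tilde O(\varepsilon^{-1}m\sqrt{k\log M})$.*

## 5 Minimum cost concurrent flow and lossy networks

Suppose that the edges have nonnegative costs, common to all commodities, and that the flow must obey a budget. The budget is one more row of $A$, and Section 4 allows an arbitrary nonnegative matrix. When the commodities are divided into groups, each group receives the part of the budget that it spends in the optimal flow. So Theorems 2 and 3 hold for this problem, with $m+1$ in place of $m$.

Theorem 1 also holds for it, by taking a budget that is never binding. It holds for lossy networks as well, by setting all gain factors to 1. Our upper bounds do not cover lossy networks, because two subpaths with the same ends may have different gains and then cannot be exchanged.

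## 6 Open problems

For fixed $\varepsilon$ and polynomially bounded integer demands, the exponent $1/2$ of $k$ cannot be improved in any bound that is almost linear in $m$. When $k$ is a fixed power of $m$, however, our bounds do not meet. For $k=m$, Theorem 1 with $m^{1/12}$ commodities gives $\tilde\Omega(m^{1+1/48})$, while Theorem 2 gives $\tilde O(m^{3/2})$. The dependence on the accuracy is also open: it is $\varepsilon^{-1/2}$ in Theorem 1 and $\varepsilon^{-1}$ in Theorem 3.

The main question is algorithmic. Theorem 3 shows that the size of the output does not rule out an approximation scheme for directed networks that runs in time $m^{1+o(1)}\sqrt k$ for fixed $\varepsilon$ and polynomially bounded data. By Theorem 1, such a scheme would have the best possible exponent of $k$ among those that are almost linear in $m$ and output a circuit.
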